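\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\BBB}{\mathcal B}
\newcommand{\CCC}{\mathcal C}
\newcommand{\GGG}{\mathcal G}
\newcommand{\MMM}{\mathcal M}
\newcommand{\YYY}{\mathcal Y}
\newcommand{\exact}{\mathrm{exact}}
\newcommand{\qplex}{\mathrm{qplex}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{QPLEX Decision Processes for Dynamic Pricing:\\
A Constant Error Bound via Reduction to One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A QPLEX Decision Process (QDP) replaces a queueing control problem with general service times by a nonlinear Markov decision problem on a small state space. The evidence for its accuracy has been experimental. We prove an error bound for the continuous-time version of the dynamic pricing problem with which QDPs were introduced. The model has $n$ servers, $b$ waiting places, non-stationary linear demand, a smooth service density that vanishes at zero, and penalized service-level chance constraints. The optimal value of the QDP differs by at most $C(1+b^2/n)$ from the true optimal value over all non-anticipating policies. For buffers of size $O(\sqrt n)$ the error is thus bounded, while both values are of order $n$. This holds even though QPLEX can misjudge individual policies by order $n$. We also identify the prices that a near-optimal QDP policy must charge, and show that such a policy is nearly efficient in the actual queue after a small modification.
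\end{abstract}

\section{Introduction}

This paper asks whether optimizing a low-dimensional surrogate of a queue solves the original control problem. The question arises when demand is non-stationary and service times are general. The state must then record the progress of every customer in service, which rules out dynamic programming, and the insensitivity formulas that help in steady state are not available. Service-level chance constraints add a nonlinear dependence on the distribution of the state.

Dieker, Hackman, Wang, and Yan \cite{qdp} recently proposed the \emph{QPLEX Decision Process} (QDP) as a surrogate. It keeps only the distribution of the number of customers and, for each such number, the distribution of the progress of one customer in service. The dynamics are closed by treating the customers in service as conditionally i.i.d. In their pricing experiments with waiting and terminal costs, the predicted value of the optimized policy is within $0.65\%$ of its exact value, and the policy appears to be essentially the best count-based one. Their theorems concern gradients and optimization within the surrogate. They leave open how the surrogate relates to the queue.

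We answer this question for the continuous-time version of their pricing problem. With $n$ servers, $b$ waiting places, and demand proportional to $n$, we prove that
\[
 |J^*_{\qplex}-J^*_{\exact}|\le C\,(1+b^2/n).
\]
Here $J^*_{\qplex}$ is the optimal value of the QDP, and $J^*_{\exact}$ is the optimal value of the queue over all policies that observe the past, including all elapsed service times. The constant does not depend on $n$ or $b$. No assumption is made about when, or how often, capacity binds. The error is far smaller than the fluctuations of order $\sqrt n$ in the number of completions, which QPLEX does not model exactly.

The bound does not come from uniform accuracy: we construct policies whose value QPLEX misjudges by order $n$. It is the optimization that makes QPLEX accurate. The closure affects the count only through the completion rate, and that rate varies slowly. A good policy must keep the slow fluctuations of the arrival process small, because they cost revenue in both models. Its rapid price adjustments are nearly orthogonal to the slow fluctuations that remain. We turn these observations into a two-sided comparison of both models with a single one-dimensional Bellman equation. The comparison also describes the near-optimal policies of both models.

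\subsection{Literature Review}

\paragraph{QPLEX and related closures.}
QPLEX is developed in \cite{qplexbook}, which also identifies special models for which it is exact. Brandwajn and Begin \cite{BB} use a related one-server closure for the stationary $M/Ph/c/N$ queue and validate it numerically. Actions and rewards are added in \cite{qdp}.

We know of no earlier bound on the error of a QDP. Such a bound has to cover every policy, since an optimizer is free to exploit the defects of its model.

\paragraph{Pricing of service capacity.}
For stationary loss systems with general service times, Balseiro, Ma, and Zhang \cite{BMZ} show that count-based policies come within $\tilde O(n^{1/3})$ of the fluid bound under smooth demand, and that this order is tight for such policies. Their analysis rests on insensitivity \cite{Brumelle}. The same order arises for the $M/M/1$ queue \cite{KR,QV}. Elmachtoub and Shi \cite{ES} give multiplicative guarantees for static prices. For non-stationary demand, \cite{FNS} obtains a relative loss of $\tilde O(n^{-1/2})$, and \cite{LJ} treats deterministic durations. For inventory that is not reusable, where the state is already one-dimensional, Wang and Wang \cite{WW} obtain a bounded loss by comparing with the optimal policy instead of the fluid bound.

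We also compare with the optimal policy. Our setting combines general service times, non-stationary demand, waiting, and chance constraints, and our argument does not use insensitivity.

\paragraph{Approximation of control problems.}
Comparing generators through bounds on the differences of a value function is the approach of \cite{BGH}. We use the martingale representation of the age process from \cite{KasRam}, and our representation of QPLEX is in the spirit of Markovian projection \cite{Gyongy}. Averaging shifted copies of a value function is due to Krylov \cite{Krylov}. Our cutoff argument resembles localization for Schr\"odinger operators \cite{Simon}. The use of multipliers to certify efficiency goes back to Everett \cite{Everett}.

The difficulty specific to our problem is that neither the chance constraints nor the QPLEX dynamics give a concave value function. We replace concavity by a coercivity estimate that holds for every policy in both models.

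\subsection{Notation and Terminology}

We write $\ip mf=\int f\,dm$, and $\|\cdot\|$ for the $L^2$ norm of a random variable. Time integrals and suprema without limits are over $[0,T]$, and we often omit time subscripts. The symbol $dM$ stands for the increment of a mean-zero martingale. All jump rates are bounded, so no localization is needed. The positive constants $c$ and $C$ may change from line to line. They depend only on the primitives $g,s,\bar a,c_W,c_T,T,K$ defined below, and never on $n$, $b$, or a policy. Throughout,
\[
 \delta=1+b^2/n,\qquad w=b+3\sqrt n,
\]
so that $c\delta\le w^2/n\le C\delta$.

\subsection{Organization}

Section~\ref{sec:model} defines the pricing problem and its QDP. Section~\ref{sec:reduction} compares both with a one-dimensional problem. Section~\ref{sec:guarantees} states the resulting guarantees and their limits. All proofs are in the appendix.

\section{The Dynamic Pricing Problem}
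\label{sec:model}

\subsection{Problem Description}

A station has $n\ge1$ servers and $b\ge 0$ waiting places, and we set $N=n+b$. It starts empty and operates on $[0,T]$, first-come first-served and without idling. Let $Z_t$ be the number of customers present, $x(Z_t)=\min(Z_t,n)$ the number in service, and $Q_t=(Z_t-n)^+$ the number waiting. Let $A_t$, $B_t=A_t-Q_t$, and $L_t$ count arrivals, service starts, and completions.

Service durations are i.i.d.\ with distribution function $G=1-\bar G$, density $g$, and hazard rate $h=g/\bar G$. A customer whose elapsed service time, or \emph{age}, is $\ell$ completes service at rate $h(\ell)$. A price $a\in[0,\bar a]$ at time $t$ generates arrivals at rate $\lambda=ns_t(\bar a-a)$. Waiting costs $c_W\ge0$ per customer per unit time, and each customer present at time $T$ costs $c_T\ge0$. We assume the following.
\begin{itemize}
\item $g\in C^2[0,T]$, $g(0)=0$, $g>0$ on $(0,T]$, and $G(T)<1$. Examples are the lognormal and inverse Gaussian densities, and Erlang densities with at least two phases.
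\item The demand shape $s$ is right-continuous, has bounded variation, and is bounded away from zero.
\item $c_T<\bar a$.
\end{itemize}

We identify a \emph{policy} with its arrival intensity $\lambda_t\in[0,ns_t\bar a]$, which is zero when the station is full. It may be randomized and may depend predictably on the entire past. It is \emph{count-based} if it has the form $\lambda_t(Z_{t-})$. With $P_t=\PP(Z_t>n)$, its reward and its objective value are
\[
 R(\lambda)=\E\left[\int\Big(\bar a\lambda_t-\frac{\lambda_t^2}{ns_t}-c_WQ_t\Big)dt-c_TZ_T\right],
 \qquad J(\lambda)=R(\lambda)-\int\varphi(P_t)\,dt .
\]
The penalty $\varphi$ is convex and nondecreasing on $[0,1]$, with $\varphi(0)=0$ and Lipschitz constant $\Gamma\le Kn$. This includes $\varphi=0$ and the multiples of $((p-\alpha)^+)^k$, $k\ge1$, which \cite{qdp} uses for the chance constraint $P_t\le\alpha$. We call this the \emph{exact model}.

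\subsection{QPLEX Representation}

Fix a count-based policy. QPLEX tracks the pmf $\mu_t$ of the count and the conditional distribution $\nu_t(z)$ of the age of a randomly chosen customer in service. It evolves them as if, given the count $z$, the ages were i.i.d.\ with distribution $\nu_t(z)$. The formulation in \cite{qdp} uses remaining durations. The closure is the same, because i.i.d.\ ages yield i.i.d.\ remaining durations.

Put $m_t(z)=x(z)\mu_t(z)\nu_t(z)$, and let
\[
 d_t(z)=x(z)\ip{\nu_t(z)}h,\qquad d^-_t(z)=(x(z)-1)\ip{\nu_t(z)}h
\]
be the completion rates of all, and of all but one, of the customers in service. We set $\nu_t(z)=0$ if $x(z)\mu_t(z)=0$. In the \emph{QPLEX model}, $Z$ is the birth--death chain with rates $\lambda_t(z)$ and $d_t(z)$, its marginals are $\mu_t$, and for $f\in C^1$,
\begin{equation}\label{eq:qplex}
\begin{split}
 \frac{d}{dt}\ip{m(z)}f={}&\ip{m(z)}{f'-hf}-\big(\lambda(z)+d^-(z)\big)\ip{m(z)}f\\
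 &+\lambda(z-1)\ip{m(z-1)}f+d^-(z+1)\ip{m(z+1)}f+f(0)j(z).
\end{split}
\end{equation}
Here $j(z)=\lambda(z-1)\mu(z-1)1(z\le n)+d(z+1)\mu(z+1)1(z\ge n)$ accounts for service starts. The only nonlinearity is the map $m\mapsto m\ip mh/\ip m1$, which is Lipschitz in total variation on nonnegative measures. Picard iteration along characteristics therefore gives a unique solution, which depends continuously on $\lambda$.

The QDP maximizes $J$ over count-based policies in the QPLEX model. We write $J^*_{\qplex}$ and $J^*_{\exact}$ for the two optimal values. In either model, $d_t$ denotes the intensity of $L$.

\subsection{Connection to the Exact Model}

The two models share a linear structure. Define a measure-valued martingale $\MMM$ as follows. In the exact model, $\MMM(dt)$ is a unit mass at the age of a completing customer, minus its compensator. In the QPLEX model, $\MMM(dt)=\nu_t(Z_{t-})(dL_t-d_t\,dt)$. With $S_uf(\ell)=f(\ell+u)\bar G(\ell+u)/\bar G(\ell)$, define a random signed measure $\xi_t$ by
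\begin{equation}\label{eq:xi}
 \ip{\xi_t}f=\int_0^tS_{t-u}f(0)\,dB_u-\int_0^t\ip{\MMM(du)}{S_{t-u}f}.
\end{equation}

\begin{proposition}\label{prop:lift}
In the exact model, $\xi_t$ is the counting measure of the ages of the customers in service. In the QPLEX model, $\E[\xi_t\mid Z_t]=x(Z_t)\nu_t(Z_t)$.
\end{proposition}

Thus QPLEX averages over the histories that lead to the same count. A policy can make these histories very different, and the error is then as large as the value itself.

\begin{proposition}\label{prop:failure}
Let $b=0$, $c_W=c_T=0$, and $\varphi=0$. For every $g$ and $T$ as above, there are a constant demand shape $s$ and count-based policies $\lambda^{(n)}$ such that $|J_{\qplex}(\lambda^{(n)})-J_{\exact}(\lambda^{(n)})|\ge cn$ for all large $n$.
\end{proposition}

\section{Reduction to One Dimension}
\label{sec:reduction}

\subsection{Preliminaries}

The \emph{fluid problem} chooses a deterministic $\lambda_t\in[0,ns_t\bar a]$ to maximize $\int(\bar a\lambda_t-\lambda_t^2/(ns_t))\,dt-c_Tz_T$, subject to $z_t=\int_0^t\bar G(t-u)\lambda_u\,du\le n$ for all $t$. After division by $n$ it depends on neither $n$ nor $b$. Let $(\lambda^*,z^*)$ be its solution, and put $d^*_t=\int_0^tg(t-u)\lambda^*_u\,du$, so that $\dot z^*=\lambda^*-d^*$.

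The problem is concave and $\lambda=0$ is strictly feasible. Lagrange duality \cite[Ch.~8]{Luenberger} therefore gives a finite nonnegative measure $Y$, independent of $n$ and supported on $\{t:z^*_t=n\}$, such that $\lambda^*$ maximizes the objective minus $\int z_t\,Y(dt)$ without the capacity constraint. Let $\tilde Y$ be $Y$ plus a mass $c_T$ at $T$, and set
\[
 \Delta_t=\int_{[t,T]}\bar G(u-t)\,\tilde Y(du),\qquad \rho_t=\int_{[t,T]}g(u-t)\,\tilde Y(du).
\]
Pointwise maximization gives $\lambda^*_t=ns_t(\bar a-\Delta_t)^+/2$.

We attach multipliers to the chance constraints. Let $t_0=\min(T,1/(\bar a\sup s))$, so that $z^*\le n/2$ on $[0,t_0]$. Let $\YYY$ be the set of measurable functions $y:[0,T]\to[0,\Gamma]$ that vanish on $[0,t_0]$. For $y\in\YYY$, define
\begin{gather*}
 \psi_t(\lambda)=\frac{(\lambda-\lambda_t^*)^2}{ns_t},\qquad \kappa_t(z)=(c_W+\rho_t)(z-n)^++y_t1(z>n),\\
 \CCC^y(\lambda)=\E\left[\int\big(\psi_t(\lambda_t)+\kappa_t(Z_t)\big)dt+\int(N-Z_t)\,Y(dt)\right].
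\end{gather*}

\begin{proposition}\label{prop:cost}
We have $cn\le\lambda^*_t\le ns_t\bar a/2$ and $d^*_t\ge cnG(t)$. With $\bar J=\int\psi_t(0)\,dt+NY([0,T])$, every policy in either model satisfies
\[
 R(\lambda)-\int y_tP_t\,dt=\bar J-\CCC^y(\lambda).
\]
\end{proposition}

\subsection{The Reference Problem}

The \emph{reference problem} minimizes $\CCC^y$ for a chain on the integers $z\le N$ that has the same controlled birth rates and the deterministic death rate $d^*_t$. Its cost-to-go $v=v^y$ solves
\begin{equation}\label{eq:bellman}
 v_t(z)=(N-z)Y((t,T])+\int_t^T\big[\kappa_u(z)+H_u(D_u(z))-d^*_uD_u(z-1)\big]du,
\end{equation}
where $D_t(z)=v_t(z+1)-v_t(z)$ for $z<N$, and
\[
 H_t(D)=\min_{0\le\lambda\le ns_t\bar a}\,[\psi_t(\lambda)+\lambda D].
\]
We set $D_t(N)=\bar a$, which makes $\lambda=0$ the minimizer at $z=N$. After subtracting its first term, (\ref{eq:bellman}) is a Lipschitz differential equation in the space of bounded sequences, so it has a unique solution.

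The minimizer $\lambda^y_t(z)=H_t'(D_t(z))$ is a count-based policy. Its price $a^y_t(z)$ is the projection of $(\bar a+\Delta_t+D_t(z))/2$ onto $[0,\bar a]$. We measure the distance of another policy from $\lambda^y$ by its \emph{Bellman gap}
\[
 \gamma_t(z,\lambda)=\psi_t(\lambda)+\lambda D_t(z)-H_t(D_t(z)),\qquad \GGG^y(\lambda)=\E\int\gamma_t(Z_t,\lambda_t)\,dt .
\]
Strong convexity of $\psi_t$ gives
\begin{equation}\label{eq:gap}
 \gamma_t(z,\lambda)\ge(\lambda-\lambda^y_t(z))^2/(ns_t).
\end{equation}

\subsection{The Comparison Theorem}

For the reference chain, the excess cost of a policy equals its Bellman gap. The next theorem says that this remains true, up to constants, in both models.

\begin{theorem}[Comparison Theorem]\label{thm:comparison}
In either model, every $y\in\YYY$ and every policy $\lambda$ satisfy
\[
 c\,\GGG^y(\lambda)-C\delta\;\le\;\CCC^y(\lambda)-v^y_0(0)\;\le\;C\big(\GGG^y(\lambda)+\delta\big)
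\]
and $\E\sup_t(Z_t-z_t^*)^2\le Cn(\GGG^y(\lambda)+\delta)$.
\end{theorem}

\section{Performance Guarantees}
\label{sec:guarantees}

\subsection{Optimal Values}

Let $\varphi^*(y)=\max_{p\in[0,1]}(yp-\varphi(p))$ and $\hat J(y)=\bar J-v^y_0(0)+\int\varphi^*(y_t)\,dt$. The function $\hat J$ is the same for both models.

\begin{theorem}\label{thm:value}
The following hold for all $n\ge1$ and $b\ge0$.
\begin{enumerate}
\item[(a)] Both optimal values are within $C\delta$ of $\inf_{y\in\YYY}\hat J(y)$. Hence
\[
 |J^*_{\qplex}-J^*_{\exact}|\le C(1+b^2/n).
\]
\item[(b)] Each model has a multiplier $y\in\YYY$ with $J(\lambda^y)\ge\hat J(y)-C\delta$. In particular, a count-based policy is within $C\delta$ of optimal in the exact model.
\item[(c)] Suppose that $\varphi(p)=\Gamma(p-\alpha)^+$ with $\Gamma>0$ and $\alpha\in(0,1)$, and that $b\le n$. The policy in (b) can be chosen so that $P_t\le\alpha$ outside a set of times of measure at most $C(\sqrt n+b)/(\alpha\Gamma)$.
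\end{enumerate}
\end{theorem}

For example, take $b=O(\sqrt n)$ and $\Gamma=Kn$. The policy in (c) earns at least as much, up to a constant, as any policy that meets the chance constraint at all times. It meets the constraint itself except during a total time of $O(n^{-1/2})$.

\subsection{Optimal Policies}

The next theorem applies to any near-optimal QDP policy, however it was computed.

\begin{theorem}\label{thm:policy}
Let $y$ be the multiplier of Theorem~\ref{thm:value}(b) for the QPLEX model. Let $\lambda$ be a count-based policy, with prices $a_t(z)$, such that $J_{\qplex}(\lambda)\ge J^*_{\qplex}-\epsilon$. Let $\mu_t$ be its QPLEX marginals.
\begin{enumerate}
\item[(a)] We have $\int\sum_z\mu_t(z)\big(a_t(z)-a^y_t(z)\big)^2dt\le C(\delta+\epsilon)/n$.
\item[(b)] For each $\eta\in(0,1)$, one can change $\lambda$ on a set of pairs $(t,z)$ of $\mu_t(z)\,dt$-measure at most $\eta$ so that the resulting policy $\lambda'$ maximizes $R-\int y_tP_t\,dt$ in the \emph{exact} model to within $C(\delta+\epsilon)/\eta$.
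\end{enumerate}
\end{theorem}

Without chance constraints we have $y=0$, so $\lambda'$ is near-optimal for the actual queue. With chance constraints it is nearly efficient. That is, a policy whose probabilities $P_t$ never exceed those of $\lambda'$ earns at most $C(\delta+\epsilon)/\eta$ more.

\paragraph{Scope.}
These results concern continuous time and a continuum of prices. They do not cover the fixed period length and finite price menu used in the experiments of \cite{qdp}, or the benchmark there that knows the remaining service durations. They do not assert that gradient ascent finds a global optimum of the QDP. The constants grow with $T$. Finally, the multipliers of the two models may differ, so attaining a prescribed service level in the actual queue may require retuning $y$.

\appendix
\section{Proofs}

In both models the jump rates are at most $Cn$. For deterministic bounded functions $f_u$, this gives
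\begin{equation}\label{eq:noise}
 \E\Big(\int_0^t\ip{\MMM(du)}{f_u}\Big)^2\le Cn\int_0^t\sup_{\ell\le u}f_u(\ell)^2\,du .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:lift}}

Since $\partial_uS_uf=S_u(f'-hf)$, formula (\ref{eq:xi}) gives the unique solution of
\begin{equation}\label{eq:dxi}
 d\ip{\xi_t}f=\ip{\xi_t}{f'-hf}\,dt+f(0)\,dB_t-\ip{\MMM(dt)}f,\qquad\xi_0=0 .
\end{equation}
In the exact model the counting measure of the ages satisfies this equation, which proves the first claim.

In the QPLEX model, put $\tilde m_t(z)=\E[\xi_t1(Z_t=z)]$ and $\Upsilon(z)=\mu(z)d(z)\nu(z)$. The product rule and (\ref{eq:dxi}) give
\begin{align*}
 \frac d{dt}\ip{\tilde m(z)}f={}&\ip{\tilde m(z)}{f'-hf}-\big(\lambda(z)+d(z)\big)\ip{\tilde m(z)}f+\lambda(z-1)\ip{\tilde m(z-1)}f\\
 &+d(z+1)\ip{\tilde m(z+1)}f+f(0)j(z)+\ip{\Upsilon(z)-\Upsilon(z+1)}f .
\end{align*}
Regard $d$, $j$, and $\Upsilon$ as given. This linear equation has a unique solution, by Gronwall's inequality in total variation along characteristics. Since $\Upsilon(z)=(d(z)-d^-(z))m(z)$, equation (\ref{eq:qplex}) says that $m$ is a solution. Hence $\tilde m=m$. \qed

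\subsection{Proof of Proposition~\ref{prop:failure}}

Fix $0<t_1<\min(1,T/4)$. The function $\theta(\tau)=\int_0^{t_1}(\bar G(u+\tau)-\bar G(u)\bar G(\tau))\,du$ has $\theta'(0)=-G(t_1)<0$, so we can fix $\tau\in(0,T/4)$ with $\theta(\tau)\ne0$. Let $s=\Lambda/\bar a$ for a large constant $\Lambda$. The constants $c$ and $C$ in this proof do not depend on $\Lambda$. Put $t_2=t_1+2/\Lambda$ and $t_3=t_2+\tau$.

When the station is not full, use rate $n$ on $[0,1/n]$, rate $n1(z\ge1)$ on $(1/n,t_1]$, rate $\Lambda n$ on $(t_1,t_2]$, and rate zero afterwards. On $(t_1,t_2]$, the number of idle servers is dominated by an $M/M/1$ queue with arrival rate $n\max h$ and service rate $\Lambda n$, started at $n$. This queue empties before $t_2$ with probability $1-o(1)$. Hence $\PP(Z_{t_2}<n)\le C/\Lambda+o(1)$ in both models.

In the QPLEX model, Proposition~\ref{prop:lift} gives $Z_{t_3}=\E[\ip{\xi_{t_3}}1\mid Z_{t_3}]$. By (\ref{eq:xi}) and (\ref{eq:noise}), $\ip{\xi_{t_3}}1$ differs from $\ip{\xi_{t_2}}{S_\tau1}$ by $O(\sqrt n)$ in $L^2$. By the Markov property,
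\[
 \E[\ip{\xi_{t_2}}{S_\tau1}\mid Z_{t_3}]=\E[Z_{t_2}\ip{\nu_{t_2}(Z_{t_2})}{S_\tau1}\mid Z_{t_3}].
\]
The variable inside the last expectation lies in $[0,n]$ and is constant on $\{Z_{t_2}=n\}$. So $Z_{t_3}/n$ has variance at most $C/\Lambda+o(1)$.

In the exact model, there is no arrival in $[0,1/n]$ with probability $1/\mathrm e$. On this event all ages at $t_2$ are at most $2/\Lambda$, so $Z_{t_3}/n$ has conditional mean $\bar G(\tau)+O(1/\Lambda)+o(1)$. On the complement, with probability $1-o(1)$, the station neither empties nor fills before $t_1$, and so behaves as an infinite-server queue. The servers not held at $t_2$ by these early customers are filled by customers of age at most $2/\Lambda$. The conditional mean is therefore $\bar G(\tau)+\theta(\tau)+O(1/\Lambda)+o(1)$. For large $\Lambda$, the variance of $Z_{t_3}/n$ is at least $c$.

Let $\bar z$ be the QPLEX mean of $Z_{t_3}$, and put $f(z)=(z-\bar z)^2/n^2$. Define a second policy that instead uses rate $nf(z)1(z<n)$ on $(t_3,t_3+\eta]$. On this interval $\E|Z_t-Z_{t_3}|\le Cn\eta$. In the exact model, each customer present at $t_2$ has left by $t_3$ with probability at least $c$. So for small $\eta$ the station stays below capacity on this interval with probability $1-o(1)$. The added reward is at least $n\bar a\eta(c-C\eta-o(1))$ in the exact model, and at most $n\bar a\eta(C/\Lambda+C\eta+o(1))$ in the QPLEX model. For large $\Lambda$ and small $\eta$ these differ by order $n$. One of the two policies therefore has an error of that order. \qed

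\subsection{Proof of Proposition~\ref{prop:cost}}

The upper bound on $\lambda^*$ holds because $\Delta\ge0$. For the lower bound, first let $t$ be in the support of $Y$, so that $z^*_t=n$. Since $\lambda^*\le Cn$, at least half of this fluid has age at least $c$. The hazard rate is bounded below on $[c,T]$, so $d^*_t\ge cn$. The function $z^*$ has a maximum at $t$, so $\lambda^*_{t-}\ge d^*_t$. As $\Delta$ is left-continuous, we get $\Delta_t\le\bar a-c$.

For general $t$, let $t'$ be the first point of the support in $[t,T]$. Monotonicity of $\bar G$ gives $\Delta_t\le\Delta_{t'}$. If there is no such point, then $\Delta_t\le c_T<\bar a$. Hence $\lambda^*\ge cn$ everywhere, and so $d^*_t\ge cnG(t)$.

Proposition~\ref{prop:lift} with $f=1$ gives $\E x(Z_t)=\E\int_0^t\bar G(t-u)\,dB_u$ in both models. Substituting $B=A-Q$ and integrating by parts, we get
\[
 \int_0^t\bar G(t-u)\,\E\lambda_u\,du=\E Z_t-\int_0^tg(t-u)\,\E Q_u\,du .
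\]
Integration against $\tilde Y$ yields $\E\int\Delta\lambda\,dt=\E\int Z\,dY+c_T\E Z_T-\E\int\rho Q\,dt$. The claim now follows from the identity $\bar a\lambda-\lambda^2/(ns)=\Delta\lambda+\psi(0)-\psi(\lambda)$. \qed

\subsection{Proof of Theorem~\ref{thm:comparison}}

Fix a model, a multiplier $y$, and a policy. Abbreviate $\CCC=\CCC^y(\lambda)$ and $\GGG=\GGG^y(\lambda)$. Define
\[
 \zeta_t=Z_t-z^*_t,\qquad e_t=d_t-d^*_t,\qquad e^*_t=\sup_{u\le t}|e_u|,\qquad\beta_t=\lambda_t-\lambda^*_t-e_t ,
\]
so that $\beta$ is the drift of $\zeta$. We measure the slow fluctuations by
\[
 \tilde A_t=A_t-\int_0^t\lambda^*_u\,du,\qquad X_t^2=w^2+\E\sup_{u\le t}\tilde A_u^2,\qquad X=X_T .
\]
Note that
\begin{equation}\label{eq:balance}
 d\zeta=d\tilde A-e\,dt+dM .
\end{equation}
We shall prove the three estimates
\begin{align}
 X^2&\le C(w^2+n\GGG),\label{eq:stability}\\
 |\CCC-v_0(0)-\GGG|&\le\tfrac12\GGG+CX^2/n,\label{eq:verification}\\
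 \CCC-v_0(0)&\ge(cX^2-Cw^2)/n.\label{eq:coercivity}
\end{align}
The first two give the upper bound in the theorem. Using the third to eliminate $X^2$ from the second gives the lower bound. The bound on $\sup|\zeta|$ follows from (\ref{eq:stability}) and Lemma~\ref{lem:e}(b) below.

\paragraph{The completion rate.}
The next lemma contains all that we need to know about the service mechanism.

\begin{lemma}\label{lem:e}
\begin{enumerate}
\item[(a)] $\E e_t^2\le CG(t)X_t^2$.
\item[(b)] $\|e^*_T\|+\|\sup|\zeta|\,\|\le CX$.
\item[(c)] Let $\omega:\R\to[0,1]$ be smooth with $|\omega'|\le C/w$, and put $I_t=\int_0^t\omega(\zeta_u)\beta_u\,du$. Then $\|\sup|I|\,\|\le CX$. If $\omega$ vanishes outside $[-6w,6w]$, then $\|\sup|I|\,\|\le Cw$. In all cases,
\[
 \Big|\E\int\frac{\omega(\zeta)\beta e}{s}\,dt\Big|\le CX\,\|\sup|I|\,\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tilde e_t=\ip{\xi_t}h-d^*_t$. By Proposition~\ref{prop:lift}, $e_t=\tilde e_t$ in the exact model and $e_t=\E[\tilde e_t\mid Z_t]$ in the QPLEX model. Let $\tilde B=\tilde A-Q$, so that $|\tilde B|\le|\tilde A|+w$.

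(a) Since $S_uh(\ell)=g(\ell+u)/\bar G(\ell)$ and $g(0)=0$, integration by parts in (\ref{eq:xi}) gives
\[
 \tilde e_t=\int_0^tg'(t-u)\tilde B_u\,du-\int_0^t\ip{\MMM(du)}{S_{t-u}h}.
\]
By (\ref{eq:noise}), $\|e_t\|\le\|\tilde e_t\|\le CX_t\int_0^t|g'|$. On any interval of length $\eta$, comparison of $g$ with its tangent line gives $\sup|g'|\le C(\eta^{-2}\int g+\eta)$, where the supremum and integral are over that interval. Dividing $[0,t]$ into such intervals gives $\int_0^t|g'|\le C(G(t)/\eta+\eta)$. Since $G(t)\le Ct^2$, we may take $\eta$ comparable to $\sqrt{G(t)}$.

(b) We have $h(0)=0$ and $h'-h^2=g'/\bar G$. So (\ref{eq:dxi}) gives
\begin{equation}\label{eq:de}
 d\tilde e_t=\varrho_t\,dt-\ip{\MMM(dt)}h,\qquad
 \varrho_t=\int_0^tg'(t-u)\,d\tilde B_u-\int_0^t\ip{\MMM(du)}{S_{t-u}(g'/\bar G)} .
\end{equation}
As $g\in C^2$, we have $\|\varrho_t\|\le CX$. Doob's inequality then gives $\|\sup|\tilde e|\,\|\le CX$.

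In the QPLEX model, $\tilde e_t$ is a function of the past of the Markov chain $Z$. Therefore
\[
 |e_t|=\big|\E[\tilde e_t\mid Z_u,\,u\ge t]\big|\le\E\big[\sup|\tilde e|\bigm|Z_u,\,u\ge t\big].
\]
The right-hand side is a backward martingale. The process $e$ is right-continuous, because almost surely $\mu_t(Z_t)>0$ for all $t$. Doob's inequality thus gives $\|e^*_T\|\le CX$ in this model too. The bound on $\zeta$ follows from (\ref{eq:balance}).

(c) Let $\Omega$ be the primitive of $\omega$ with $\Omega(0)=0$. By Taylor's formula, $\Omega(\zeta_t)=I_t+O(n/w)+M_t$, where $\|\sup|M|\,\|\le C\sqrt n$. This gives both bounds on $I$.

In the QPLEX model $\omega(\zeta_t)\beta_t$ is a function of $(t,Z_t)$. So in both models we may replace $e$ by $\tilde e$ in the expectation. Since $I$ is continuous,
\[
 \E\int\frac{\omega(\zeta)\beta e}s\,dt=\E\int\frac{\tilde e}s\,dI=\E\frac{I_T\tilde e_T}{s_T}-\E\int I\,d\Big(\frac{\tilde e}s\Big).
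\]
The martingale in (\ref{eq:de}) contributes zero. The other terms are bounded by the Cauchy--Schwarz inequality, because $1/s$ has bounded variation.
\end{proof}

\paragraph{The reference value function.}
By Proposition~\ref{prop:cost}, $\lambda^*_t$ is at distance at least $cn$ from both ends of $[0,ns_t\bar a]$. The derivative $H'(D)$ is the projection of $\lambda^*-nsD/2$ onto this interval. So for nonzero $D$ in a bounded range,
\begin{equation}\label{eq:H}
 cn\le\frac{\lambda^*-H'(D)}{D}\le Cn .
\end{equation}

\begin{lemma}\label{lem:v}
\begin{enumerate}
\item[(a)] $|D_t(z)|\le\bar D$ for a constant $\bar D\ge\bar a$.
\item[(b)] $D_t(z)\le C/w$ if $z\le z^*_t-2w$, and $D_t(z)\ge-C/w$ if $z\ge z^*_t+2w$.
\item[(c)] $0\le v_t(z)\le C(w+|z-z^*_t|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z<N$, equation (\ref{eq:bellman}) gives $D_T(z)=0$ and
\begin{equation}\label{eq:D}
\begin{split}
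 dD_t(z)&=Y(dt)-\BBB D_t(z)\,dt,\\
 \BBB D(z)&=\kappa(z+1)-\kappa(z)+H(D(z+1))-H(D(z))-d^*\big(D(z)-D(z-1)\big).
\end{split}
\end{equation}
The operator $\BBB$ is Lipschitz, and $\BBB D(z)$ is nondecreasing in $D(z\pm1)$. Backward in time, the $Y$ term only lowers $D$. Let $F$ be bounded and Lipschitz in $t$, with $F_T\ge0$ and $F_t(N)\ge\bar a$. If $\partial_tF+\BBB F\le0$ wherever $F<D$, then $D\le F$, by Gronwall's inequality for $\sup_z(D_t(z)-F_t(z))^+$. Lower bounds follow in the same way once the $Y$ term is accounted for.

(a) Since $\kappa$ is nondecreasing in $z$, comparison with the function $-Y((t,T])$ gives the lower bound. For the upper bound take $F_t(z)=\bar a+C(T-t)+C1(z\ge n)$. The function $H$ is constant on $[\bar a,\infty)$, so
\[
 \partial_tF+\BBB F=-C+(c_W+\rho)1(z\ge n)+(y-Cd^*)1(z=n).
\]
This is nonpositive for large $C$, because $y_t\le Kn1(t>t_0)$ and $d^*_t\ge cnG(t)$.

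(b) Put $r=z^*_t-z-w$ and $F=\min(\Lambda/r^+,2\bar D)$, where $\Lambda\ge2\bar D$ is a constant and $\Lambda/0=\infty$. Wherever $F<D$ we have $r>\Lambda/\bar D\ge2$. There $\kappa(z+1)=0$, and the truncation of $F$ is inactive at $z$ and $z\pm1$. Concavity of $H$ and (\ref{eq:H}) give
\[
 \partial_tF+\BBB F\le\big(H'(F)-\lambda^*\big)\frac\Lambda{r^2}+\frac{Cn\Lambda}{r^3}\le\frac{n\Lambda(C-c\Lambda)}{r^3}.
\]
This is nonpositive for large $\Lambda$, which proves the first bound.

For the second, put $r=z-z^*_t-w$ and $F=-\min(\Lambda/r^+,2\bar D)$. On the support of $Y$ we have $r\le b-w<0$, so $F=-2\bar D$ and the $Y$ term plays no role. Wherever $F>D$,
\[
 \partial_tF+\BBB F\ge\big(H'(F(z+1))-\lambda^*\big)\frac\Lambda{r^2}-\frac{Cn\Lambda}{r^3}\ge\frac{n\Lambda(c\Lambda-C)}{r^3}\ge0 .
\]

(c) All costs are nonnegative. By (a), it suffices to bound $v_t(\lfloor z^*_t\rfloor)$. Run the reference chain from this state with birth rate $\lambda^*1(Z<n)$, so that $\kappa(Z)=0$ throughout. Then $\zeta_u=\zeta_t+M_u-\Theta_u$, where $\Theta_u=\int_t^u\lambda^*1(Z=n)$ and $\E\sup|M|\le C\sqrt n$. The process $\Theta$ grows only when $\zeta\ge0$, so $\Theta\le\sup|M|$. We also have $\psi(0)\le C\lambda^*$, and $N-Z\le b+|\zeta|$ on the support of $Y$. The total cost is therefore at most $Cw$.
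\end{proof}

\paragraph{Proof of (\ref{eq:stability}).}
Choose a smooth, even, convex function $\Psi$ that vanishes on $[-2w,2w]$ and satisfies $|\Psi'|\le1$, $\Psi''\le C/w$, and $\Psi(\zeta)\ge|\zeta|-4w$. By Lemma~\ref{lem:v}(b) and (\ref{eq:H}), we have $\Psi'(\zeta)(\lambda^y(Z)-\lambda^*)\le Cn/w\le Cw$. Hence
\[
 d\Psi(\zeta)\le\big(Cw+|\lambda-\lambda^y(Z)|+|e|\big)dt+dM .
\]
Combining this with (\ref{eq:balance}), (\ref{eq:gap}), and Lemma~\ref{lem:e}(a), we get $X_t^2\le C(w^2+n\GGG+\int_0^tX_u^2\,du)$. Gronwall's inequality gives (\ref{eq:stability}).

\paragraph{Proof of (\ref{eq:verification}).}
Write $D_i=D_t(Z_t-i)$ for $i=0,1,2$, and $V_t=v_t(Z_t)$. Almost surely, $Z$ does not jump at an atom of $Y$. By (\ref{eq:bellman}),
\begin{equation}\label{eq:dV}
 dV=-(N-Z)\,dY+\big[\gamma(Z,\lambda)-\psi(\lambda)-\kappa(Z)-eD_1\big]dt+dM .
\end{equation}
Since $V_T=0$, we get $\CCC-v_0(0)-\GGG=-\E\int eD_1\,dt$. We bound this integral by relating $D_1$ to the drift $\beta$.

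We first control the Bellman gap at the neighboring state $Z-1$. Consider the process $\exp(-D_1)$, which lies between two positive constants. The $Y$ term in (\ref{eq:D}) changes it by a bounded total amount. Its remaining drift is $\exp(-D_1)$ times
\begin{align*}
 &\BBB D(Z-1)+\lambda\big(\exp(D_1-D_0)-1\big)+(d^*+e)\big(\exp(D_1-D_2)-1\big)\\
 &\qquad\ge H(D_0)-H(D_1)+\lambda(D_1-D_0)+cd^*(D_1-D_2)^2-C|e|\,|D_1-D_2|\\
 &\qquad\ge\gamma(Z-1,\lambda)-\gamma(Z,\lambda)-Ce^2/d^* .
\end{align*}
By Lemma~\ref{lem:e}(a) and Proposition~\ref{prop:cost}, $\E e_t^2/d_t^*\le CX^2/n$. With $\lambda^-=\lambda^y(Z-1)$, inequality (\ref{eq:gap}) now gives
\begin{equation}\label{eq:neighbor}
 \E\int(\lambda-\lambda^-)^2dt\le Cn\,\E\int\gamma(Z-1,\lambda)\,dt\le C(n\GGG+X^2).
\end{equation}

We have $D_1=-2(\lambda^--\lambda^*)/(ns)$ unless $\lambda^-$ is an endpoint of $[0,ns\bar a]$. In that case either $|\lambda-\lambda^-|\ge cn$ or $\psi(\lambda)\ge cn$. Since $\lambda-\lambda^*=\beta+e$, in all cases
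\[
 \Big|D_1+\frac{2\beta}{ns}\Big|\le\frac Cn\big(|e|+|\lambda-\lambda^-|+\psi(\lambda)\big).
\]
Apply Lemma~\ref{lem:e}(c) with $\omega=1$, then (\ref{eq:neighbor}) and Young's inequality. This yields
\begin{equation}\label{eq:almost}
 \Big|\E\int eD_1\,dt\Big|\le\frac\GGG4+\frac{CX^2}n+\frac Cn\,\E\int|e|\,\psi(\lambda)\,dt .
\end{equation}

For $\eta>0$, let $e^\eta=\min(e^*,\eta n)$, a nondecreasing adapted process. Since $\psi(\lambda)\le Cn$, we have $|e|\psi(\lambda)\le e^\eta\psi(\lambda)+Ce^2/\eta$. Multiply (\ref{eq:dV}) by $e^\eta_{t-}$ and integrate by parts. Lemmas~\ref{lem:e}(b) and \ref{lem:v}(c) give
\[
 \E\int e^\eta\psi(\lambda)\,dt\le\E\big[e^*_T\sup V\big]+\eta n\GGG+C\,\E(e^*_T)^2\le\eta n\GGG+CX^2 .
\]
Substituting this in (\ref{eq:almost}) with a small constant $\eta$ proves (\ref{eq:verification}).

\paragraph{Localization.}
To prove (\ref{eq:coercivity}) we split the cost $\psi$ into two parts. The drift of $\zeta$ within distance $O(w)$ of zero pays for $v_0(0)$, and the rest pays for $X^2$. This requires a version of $v$ that is flat away from the fluid path.

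Fix a smooth even function $\chi_0:\R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and is nonincreasing on $[0,\infty)$. Put $\chi(z)=\chi_0((z-z^*_t)/w)$ and $D^\sharp=\chi D$. Let $v^\sharp_t$ be the function with increments $D^\sharp_t$ that agrees with $v_t$ at $z_0=\lfloor z^*_t\rfloor$. Since $\chi=1$ near $z^*_t$, we may hold $z_0$ locally constant in $t$.

\begin{lemma}\label{lem:cutoff}
We have $0\le v^\sharp\le Cw$ and $v^\sharp_T=0$. There is a bounded function $\sigma_t(z)\ge0$ such that, for all $z\le N$,
\[
 -dv^\sharp_t(z)\le(N-z)\,Y(dt)+\big[\kappa(z)+H(D^\sharp(z))-d^*D^\sharp(z-1)+\sigma(z-1)-2\sigma(z)+C\big]dt .
\]
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the set of integers in $(z_0,z]$ if $z\ge z_0$, and in $(z,z_0]$ otherwise. Put $\pi_j=|\chi(j)-\chi(j-1)|$. Summation by parts gives
\begin{equation}\label{eq:convex}
 v^\sharp(z)=\chi(z)v(z)+\sum_{j\in\mathcal I}\pi_jv(j).
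\end{equation}
This is a convex combination of values of $v$ within distance $2w+1$ of $z^*_t$. The first two claims follow, using Lemma~\ref{lem:v}(c).

To compute $-dv^\sharp_t(z)$, we apply the same combination to (\ref{eq:bellman}) and add the term
\[
 -(\lambda^*-d^*)\sum_{j\in\mathcal I}|\chi'(j-1)|D(j-1)\,dt,
\]
which comes from the motion of $\chi$. Primes denote derivatives in $z$.

The combination does not increase the state costs. If $z\ge z_0$, this is because $\kappa$ is nondecreasing, and because $\chi(z)=1$ on the support of $Y$. If $z<z_0$, it is because $\kappa(j)=0$ and $N-j\le N-z$ for $j\in\mathcal I$.

Put $q(D)=\lambda^*D-H(D)$. The remaining terms equal $H(D^\sharp(z))-d^*D^\sharp(z-1)-\mathcal Q+\mathcal L$, where
\begin{align*}
 \mathcal Q&=\chi(z)q(D(z))-q\big(\chi(z)D(z)\big)+\sum_{j\in\mathcal I}\pi_jq(D(j)),\\
 \mathcal L&=d^*\big(\chi(z-1)-\chi(z)\big)D(z-1)\\
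 &\qquad+\sum_{j\in\mathcal I}\Big[\lambda^*\pi_jD(j)-\big(d^*\pi_j+(\lambda^*-d^*)|\chi'(j-1)|\big)D(j-1)\Big].
\end{align*}
On either side of zero, the derivative of $q(D)/|D|$ with respect to $|D|$ is $\psi(H'(D))/D^2$. By (\ref{eq:H}) this is at least $cn$. Setting $\sigma=cn\chi(1-\chi)D^2$ with a small $c$, we obtain
\[
 \mathcal Q\ge3\sigma(z)+cn\sum_{j\in\mathcal I}\pi_jD(j)^2 .
\]

It remains to absorb $\mathcal L$. A nonnegative $C^2$ function $f$ on $\R$ satisfies $(f')^2\le2f\sup|f''|$. Applying this to $\chi$, $1-\chi$, and $|\chi'|$ gives
\begin{equation}\label{eq:glaeser}
 (\chi')^2\le Cw^{-2}\chi(1-\chi),\qquad(\chi'')^2\le Cw^{-3}|\chi'| .
\end{equation}
For $j\in\{z-1,z\}$, the coefficient of $D(j)$ in $\mathcal L$ is at most $Cn(|\chi'(j)|+w^{-2})$ in absolute value. By (\ref{eq:glaeser}), Young's inequality, and $n\le w^2$, these two terms contribute at most $\sigma(z-1)+\sigma(z)+C$.

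Every other nonzero coefficient belongs to some $j\in\mathcal I$ and equals
\[
 \lambda^*\big(\pi_j-|\chi'(j)|\big)-d^*\big(\pi_{j+1}-|\chi'(j)|\big).
\]
There are $O(w)$ of these, and each is at most $Cn\max_{[j-1,j+1]}|\chi''|$ in absolute value. Apply (\ref{eq:glaeser}) at a point of $[j-1,j]$ where $|\chi'|=\pi_j$. This bounds the maximum by $C(w^{-3/2}\sqrt{\pi_j}+w^{-3})$. By Young's inequality, the term with $D(j)$ is at most $cn\pi_jD(j)^2+Cnw^{-3}$. Summing over $j$ gives $\mathcal L-\mathcal Q\le\sigma(z-1)-2\sigma(z)+C$.
\end{proof}

\paragraph{Proof of (\ref{eq:coercivity}).}
Let $\omega=\chi_0(\zeta/(3w))$ and $U=\lambda-\lambda^*-\omega\beta=\omega e+(1-\omega)(\beta+e)$. By convexity of the square,
\[
 (\lambda-\lambda^*)^2=\omega\beta^2+2\omega\beta e+\omega e^2+(1-\omega)(\beta+e)^2\ge\omega\beta^2+2\omega\beta e+U^2 .
\]
With $I$ as in Lemma~\ref{lem:e}(c), we have $d\tilde A=U\,dt+dI+dM$ and $\|\sup|I|\,\|\le Cw$. Hence $X^2\le Cw^2+C\,\E\int U^2dt$. The same lemma bounds the cross term, so
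\begin{equation}\label{eq:split}
 \E\int\psi(\lambda)\,dt\ge\E\int\frac{\omega\beta^2}{ns}\,dt+\frac{cX^2-CwX}n .
\end{equation}

We next show that the first term on the right, together with the state costs, pays for $v_0(0)$. Fix $\vartheta\in(0,1/2]$. Let $p_k=\vartheta(1-\vartheta)^k$ for $k\ge0$, and define
\[
 V^\sharp_t=\sum_kp_kv^\sharp_t(Z_t-k),\qquad\lambda_{(k)}=\lambda-\frac{e\,1(k\ge1)}{1-\vartheta}.
\]
Write $D^\sharp_k=D^\sharp_t(Z_t-k)$. Since $p_{k-1}=p_k/(1-\vartheta)$, we have
\[
 \sum_kp_k\big(\lambda D^\sharp_k-eD^\sharp_{k+1}\big)=\sum_kp_k\lambda_{(k)}D^\sharp_k,\qquad
 \sum_kp_k\big(\sigma(Z-k-1)-2\sigma(Z-k)\big)\le0 .
\]
The first identity converts the error in the completion rate into a change of the arrival rate. By Lemma~\ref{lem:cutoff} and the monotonicity of $\kappa$,
\begin{equation}\label{eq:dVsharp}
 dV^\sharp\ge-\Big(N-Z+\frac1\vartheta\Big)dY-\big(\kappa(Z)+C\big)dt+\sum_kp_k\big[\lambda_{(k)}D^\sharp_k-H(D^\sharp_k)\big]dt+dM .
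\end{equation}

The rates $\lambda_{(k)}$ may leave $[0,ns\bar a]$, by at most $2|e|$. To compensate, we use the nonincreasing weight $W=(1-C_1e^*/n)^+$. For a large constant $C_1$, independent of $\vartheta$, we claim that
\begin{equation}\label{eq:W}
 W\big[\lambda_{(k)}D-H(D)\big]\ge-\psi(\lambda_{(k)})\qquad\text{whenever }|D|\le\bar D .
\end{equation}
If $\lambda_{(k)}$ is in the interval, this follows from the definition of $H$. Otherwise let $\lambda^\circ$ be the nearest endpoint. Then $\psi(\lambda_{(k)})\ge\psi(\lambda^\circ)\ge cn$, and the bracket is at least $-\psi(\lambda^\circ)-2\bar D|e|$. The left-hand side of (\ref{eq:W}) therefore exceeds the right-hand side by at least $(1-W)cn-2W\bar D|e|$. This is nonnegative for large $C_1$.

If $k\le w$, then either $\omega=1$, or $D^\sharp_k=0$ and the bracket in (\ref{eq:dVsharp}) vanishes. The terms with $k>w$ total at most $Cn(1-\vartheta)^w\le C_\vartheta$ in absolute value, where $C_\vartheta$ may also depend on $\vartheta$. Under the weights $p_k$, the rates $\lambda_{(k)}$ have mean $\lambda^*+\beta$ and variance $\vartheta e^2/(1-\vartheta)$. Hence
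\[
 W\sum_kp_k\big[\lambda_{(k)}D^\sharp_k-H(D^\sharp_k)\big]\ge-\frac{\omega\beta^2+2\vartheta e^2}{ns}-C_\vartheta .
\]

We have $W_0=1$, $V^\sharp_T=0$, $0\le V^\sharp\le Cw$, and $V^\sharp_0\ge v_0(0)-\bar D/\vartheta$. The product rule gives
\[
 0=V^\sharp_0+\int W_{t-}\,dV^\sharp_t+\int V^\sharp_t\,dW_t\ge V^\sharp_0+\int W_{t-}\,dV^\sharp_t-\frac{Cwe^*_T}n .
\]
Insert (\ref{eq:dVsharp}), take expectations, and use Lemma~\ref{lem:e}(b). Since $W\le1$ and the state costs are nonnegative,
\[
 \E\left[\int\Big(\frac{\omega\beta^2}{ns}+\kappa(Z)\Big)dt+\int(N-Z)\,dY\right]\ge v_0(0)-C_\vartheta-\frac{C\vartheta X^2+CwX}n .
\]
Combining this with (\ref{eq:split}), we obtain
\[
 \CCC-v_0(0)\ge\frac{(c-C\vartheta)X^2-CwX}n-C_\vartheta ,
\]
where $c$ and $C$ do not depend on $\vartheta$. Take $\vartheta$ to be a small constant and apply Young's inequality. This proves (\ref{eq:coercivity}), and with it the theorem. \qed

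\subsection{Proof of Theorem~\ref{thm:value}}

Fix a model. We have $\varphi(p)=\max_{0\le y\le\Gamma}(yp-\varphi^*(y))$ and $\varphi^*(0)=0$. By Proposition~\ref{prop:cost} and Theorem~\ref{thm:comparison}, every policy and every $y\in\YYY$ satisfy
\begin{equation}\label{eq:weak}
 J(\lambda)\le\hat J(y)-\big(\CCC^y(\lambda)-v^y_0(0)\big)\le\hat J(y)-c\,\GGG^y(\lambda)+C\delta .
\end{equation}
Thus $J^*\le\inf\hat J+C\delta$, and (a) will follow from (b).

The QDP need not be a convex problem, so we find the multiplier by a fixed-point argument. Let $P^y_t$ be the value of $P_t$ under $\lambda^y$. Give $\YYY$ the weak topology of $L^2[0,T]$, in which it is compact, convex, and metrizable. If $y^k\to y$ weakly, then $\int_t^Ty^k\to\int_t^Ty$ uniformly in $t$. Gronwall's inequality in (\ref{eq:bellman}) shows that $\lambda^{y^k}\to\lambda^y$ uniformly. Hence $P^{y^k}\to P^y$ uniformly. In the exact model this follows by coupling, and in the QPLEX model by continuous dependence in (\ref{eq:qplex}).

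Map $y$ to the set of maximizers over $y'\in\YYY$ of $\int(y'_tP^y_t-\varphi^*(y'_t))\,dt$. This functional is concave and weakly upper semicontinuous in $y'$. So the map has nonempty convex values, and by the previous paragraph its graph is closed. Such a map on a compact convex subset of a locally convex Hausdorff space has a fixed point \cite{Glicksberg}. At a fixed point $y$,
\begin{equation}\label{eq:slack}
 y_tP^y_t-\varphi^*(y_t)=\varphi(P^y_t)\qquad\text{for almost every }t>t_0 .
\end{equation}

We have $\GGG^y(\lambda^y)=0$. For $t\le t_0$, the last claim of Theorem~\ref{thm:comparison} and Chebyshev's inequality give $P^y_t\le C\delta/n$. Hence $\varphi(P^y_t)\le\Gamma P^y_t\le C\delta$ for these $t$. Together with (\ref{eq:slack}) and the upper bound in Theorem~\ref{thm:comparison}, this gives
\[
 J(\lambda^y)\ge\hat J(y)-\big(\CCC^y(\lambda^y)-v^y_0(0)\big)-C\delta\ge\hat J(y)-C\delta ,
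\]
which proves (b).

For (c), we have $\varphi^*(y)=\alpha y$ on $[0,\Gamma]$. By (\ref{eq:slack}), $y_t=\Gamma$ for almost every $t>t_0$ with $P^y_t>\alpha$. Therefore
\[
 \alpha\Gamma\,\big|\{t:P^y_t>\alpha\}\big|\le\Gamma\int_0^{t_0}P^y_t\,dt+\int y_tP^y_t\,dt\le C\delta+\CCC^y(\lambda^y)\le C(w+\delta),
\]
where the last step uses Theorem~\ref{thm:comparison} and Lemma~\ref{lem:v}(c). Finally, $\delta\le w$ when $b\le n$. \qed

\subsection{Proof of Theorem~\ref{thm:policy}}

By Theorem~\ref{thm:value}(b), $J_{\qplex}(\lambda)\ge\hat J(y)-C\delta-\epsilon$. So (\ref{eq:weak}) gives $\GGG^y(\lambda)\le C_2(\delta+\epsilon)$ in the QPLEX model, for a constant $C_2$. Part (a) follows from (\ref{eq:gap}), because $\lambda-\lambda^y=ns(a^y-a)$.

For (b), replace $\lambda_t(z)$ by $\lambda^y_t(z)$ wherever $\gamma_t(z,\lambda_t(z))>C_2(\delta+\epsilon)/\eta$. By Markov's inequality, this set has $\mu_t(z)\,dt$-measure at most $\eta$. The new policy $\lambda'$ has Bellman gap at most $C_2(\delta+\epsilon)/\eta$ at every $(t,z)$. Hence $\GGG^y(\lambda')\le C(\delta+\epsilon)/\eta$ in the exact model as well. In that model, Theorem~\ref{thm:comparison} gives $\CCC^y(\lambda')\le v^y_0(0)+C(\delta+\epsilon)/\eta$, while every policy has cost at least $v^y_0(0)-C\delta$. Proposition~\ref{prop:cost} completes the proof. \qed

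\end{document}
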